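# Counting Causal States Under Partial Observability and Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**—The value guarantee of CaDiff for perturbed and partially observable Markov decision processes (P²OMDPs) contains an aggregation radius that does not shrink with the amount of data. This paper determines the worst-case cost of making that radius small. We consider finitely many actions, $b$-Hölder densities satisfying the assumption of CaDiff, and a sensor that reads $w_o$ of the $w_s$ state coordinates in Gaussian noise. Put $L=\log(1/\epsilon)$ and $\kappa=w_ow_s/(2b+w_s)$. Aggregating the beliefs reached by observations of size at most $L$, to radius $\epsilon$ in the 1-Wasserstein bisimulation metric, takes $\exp((\kappa+o(1))L^2/\log L)$ causal states. A continuous encoder of these beliefs takes $(4\kappa+o(1))L/\log L$ latent dimensions. Both counts are necessary and sufficient. An $\epsilon$-optimal controller needs at most $\exp((\kappa/2+o(1))L^2/\log L)$ nodes. The constant $\kappa/2$ is exact for $w_o\le2$ and is within a factor of two otherwise. The lower bounds use an $\epsilon$-dependent model that hides a shift register in the belief, and they hold even for a scalar state.

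## I. Introduction

An agent with noisy and incomplete observations must compress its history. Li et al. [1] propose CaDiff, which denoises observations with a diffusion model and compresses them into causal states. Their Theorem 4 bounds the value error by statistical terms that vanish polynomially, plus twice an aggregation radius. The radius is left as a free parameter.

*Bisimulation* gives this parameter its meaning. The value bound in [1, Theorem 2 and Lemma 5] is proportional to a bound on the bisimulation diameter of the sets that the encoder merges. The guarantee can be small only if these sets are small.

*Perturbation* makes this expensive. A fully and exactly observed state is its own causal state, so $w_s$ latent dimensions suffice. Under noise, the causal state depends on the whole history. We ask how large the representation must then be under the smoothness assumption of [1], and how much is saved by abandoning bisimulation.

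### A. Contribution

The results concern the worst case over the finite-action class of Assumption 1.

**Number of Causal States:** Radius $\epsilon$ takes $\exp((\kappa+o(1))L^2/\log L)$ cells (Theorem 1). This is superpolynomial in $1/\epsilon$. The constant $\kappa$ does not depend on the fixed noise level or on the mixing rate.

**Latent Dimension:** A continuous encoder of beliefs takes $(4\kappa+o(1))L/\log L$ coordinates (Theorem 2). At least half as many are needed by any encoder that is continuous in the observation history, such as a recurrent network. No fixed latent dimension removes the aggregation term over this class.

**Limit of Improvement:** A controller that ignores bisimulation needs at most the square root of the number of cells, to leading order in the exponent. For $w_o\le2$, no further saving is possible (Theorem 3).

### B. Related Work

*1) Causal State Representation:* Bisimulation metrics on continuous spaces are developed in [2]. The dimension of the causal states of finite hidden Markov models is studied in [3]. Feng and Meng [4] show that $O(L)$ bits suffice to predict such models when transitions are positive. Belief covering numbers govern planning [5] and offline evaluation [6]. Yoon and Kim [7] point out that finite covering dimension is an additional hypothesis for continuous states. Theorem 1 shows that no polynomial covering bound holds uniformly under the smoothness assumption of [1].

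*2) Finite-Memory Control:* Bit-limited control of finite POMDPs is studied in [8]. The closest result for continuous spaces is due to Kara, Bayraktar and Yüksel [9], who prove near optimality of quantized finite windows. Under exponential filter stability, that approach stores $O(L)$ observations with $O(L)$ bits each. We remove a factor $\log L$ for the present class. We know of no published matching lower bounds or leading constants for it.

*3) Techniques:* Our selection of supporting hyperplanes adapts Dudley's approximation of convex bodies [10], and our controller uses point-based backups [11]. Embedding by random projection follows [12]. The obstruction to embedding products of graphs is classical, see [13]. The new ingredients are the shift-register instance and the multiscale description of beliefs in Lemma 4.

## II. Preliminaries and Problem Formulation

### A. Wasserstein Distance and Hölder Ball

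We write $W_1(d)$ for the 1-Wasserstein distance with ground metric $d$, and $W_1$ for the one on $\mathbb R$. The $b$-Hölder norm is the largest supremum norm of a derivative of order at most $k=\lceil b\rceil-1$, plus the largest $(b-k)$-Hölder seminorm of a derivative of order $k$.

The standard Gaussian density in any dimension is $g$, and $\Phi$ is its distribution function on $\mathbb R$. For a density $\mu$, put $\mu(\psi)=\int\psi\mu$.

### B. RL for Perturbed POMDP

Fix $1\le w_o\le w_s$, $b>0$, $0<c<1<B$, a discount $\gamma\in(0,1)$, and $\rho,\sigma>0$ with $\rho^2+\sigma^2=1$. Fix a finite action set $\mathcal A$ with at least two elements. Let $\Pi$ project $\mathbb R^{w_s}$ onto its first $w_o$ coordinates.

**Assumption 1.** The initial state, next state and reward have densities
$$g(s)u_0(s),\qquad g(s')f(s',s_t,a_t),\qquad g(r)f_R(r,s_t,a_t).$$
The functions $u_0$, $f(\cdot,\cdot,a)$ and $f_R(\cdot,\cdot,a)$ are at least $c$ and have $b$-Hölder norm at most $B$. The observation is $o_t=\rho\Pi s_t+\sigma e_t$, with $e_t$ standard Gaussian. All noises are independent.

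These are the density condition and the noise model of [1, Assumption 1 and Definition 5], with the Gaussian envelope normalized. Call this class $\mathfrak M$. Policies use observations and their own actions. Like the encoder of [1], they do not take rewards as input.

### C. Causal State Representation and Bisimulation

The encoder of [1] is recurrent, so we let causal states depend on the whole history. We represent them by the belief $\mu_t$, the conditional density of $s_t$.

Let $\nu_o$ be the density of $\mathcal N(\rho o,\sigma^2I)\otimes\mathcal N(0,I)$ on $\mathbb R^{w_s}$. It satisfies
$$\nu_o(e^{\mathrm i\xi\cdot\Pi s})=e^{\mathrm i\rho\xi\cdot o-\sigma^2|\xi|^2/2}.\tag{1}$$
Define
$$U_a\mu=\int f(\cdot,s,a)\mu(s)\,ds,\qquad T_{o,a}\mu=\nu_o\,U_a\mu .$$
Put $u_{t+1}=U_{a_t}\mu_t$, so that $c\le u_t\le B$. By Bayes' rule, $o_t$ has conditional density $g(o)\nu_o(u_t)$, and $\mu_t=u_t\nu_{o_t}/\nu_{o_t}(u_t)$.

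Fix $C_r,C_s>0$ with $C_r+C_s<1$. The bisimulation metric of [1] with $p=1$, applied to beliefs, is the increasing limit $d$ of $d_0=0$ and
$$d_{k+1}(\mu,\mu')=\max_a\Big\{C_rW_1\big(P(r|\mu,a),P(r|\mu',a)\big)+C_sW_1(d_k)\big(P(\mu_+|\mu,a),P(\mu_+|\mu',a)\big)\Big\},$$
where $\mu_+$ is the next belief.

Let $\mathcal X_\epsilon$ consist of the beliefs reached, at any time and under any actions, by observations with $|o_t|_\infty\le L$. A given observation violates this bound with probability $O(e^{-L^2/2})$.

**Definition 1** (Representation sizes).

- $N(\epsilon)$ is the least number of sets of $d$-diameter at most $2\epsilon$ that cover $\mathcal X_\epsilon$.
- $m(\epsilon)$ is the least $m$ for which some $L^1$-continuous map $\zeta:\mathcal X_\epsilon\to\mathbb R^m$ has all fibers of $d$-diameter at most $2\epsilon$.
- $Z(\epsilon)$ is the least number of nodes of a controller whose expected discounted return is within $\epsilon$ of optimal. A controller chooses its action and next node from its current node and $o_t$. It may randomize and depend on $t$.

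A star denotes the supremum over $\mathfrak M$.

Throughout, $\epsilon\to0$ and
$$\alpha=\frac b{w_s}+\frac12,\qquad \kappa=\frac{w_o}{2\alpha}.$$
The letter $C$ denotes constants, and $K\ge1$ denotes factors of size $e^{o(L)}$. Both may change between occurrences. They depend on fixed parameters but are uniform over models. In particular, $L^C$ and $C^{L/\log L}$ are absorbed in $K$.

## III. Design of the Hard Instance

### A. A Shift Register in the Belief

By (1), well-separated frequencies remain almost orthogonal under every $\nu_o$. Their coefficients in $u_t$ can therefore serve as memory cells.

Fix $\eta\in(0,1/2)$ and a depth $\upsilon\in(0,1]$. Set
$$\lambda=L^{-(1+2\eta)\alpha},\qquad J=\Big\lfloor\frac{\upsilon L}{\log(1/\lambda)}\Big\rfloor,\qquad D=w_oJ .$$
Then
$$\lambda^J=\epsilon^{\upsilon+o(1)},\qquad D=\Big(\frac{2\kappa\upsilon}{1+2\eta}+o(1)\Big)\frac L{\log L}.\tag{2}$$
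The register has cells $i=1,\dots,2D$, and cell $i$ has age $\lceil i/(2w_o)\rceil$.

Put $n_0=\lceil(2D)^{1/w_s}\rceil$ and $\Xi=L^{(1+\eta)/w_s}$. Split the cells into runs of $n_0^{w_o}$ consecutive cells, with a possibly shorter last run. Give distinct runs distinct labels in $\{1,\dots,n_0\}^{w_s-w_o}$, and let $(k_{i,l})_{l>w_o}$ be the label of cell $i$.

Choose frequencies $\xi_i\in(2\mathbb Z)^{w_o}\cap[\Xi,2\Xi]^{w_o}$ such that distinct cells of the same run satisfy
$$|\xi_i-\xi_{i'}|\ge\log L,\qquad\text{and}\qquad|\xi_i-\xi_{i'}|\ge|i-i'|^{1/2}\log L\quad\text{if }w_o\le2.\tag{3}$$

For $w_o\ne2$, a grid does this. For $w_o=2$, put $p=1/2+\eta/4$. There is a von Koch curve $\mathsf k:[0,1]\to\mathbb R^2$ with $|t-t'|^p\le|\mathsf k(t)-\mathsf k(t')|\le C|t-t'|^p$ [14]. The points $2n_0^{2p}(\log L)\,\mathsf k(i/n_0^2)$, $i\le n_0^2$, have diameter $o(\Xi)$. They satisfy (3) after translation and rounding.

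The functions $\chi_k(y)=\sqrt2\cos(\pi k\Phi(y))$, $k\ge1$, are orthonormal and centered under $g$. With signs $\varsigma_i$ chosen in Appendix A, define
$$\psi_i(s)=\varsigma_i\prod_{l\le w_o}\sqrt2\cos(\xi_{i,l}s_l)\prod_{l>w_o}\chi_{k_{i,l}}(s_l),\qquad1\le i\le2D .$$
The input functions have nonpositive indices:
$$\psi_{2l-1-2w_o}=e^{\sigma^2/2}\sin s_l,\qquad\psi_{2l-2w_o}=e^{2\sigma^2}\sin2s_l,\qquad1\le l\le w_o .$$
The readout functions are $\phi_i(s)=\sqrt2\cos((i+1)\Omega s_1)$ for $0\le i\le2D$, where $\Omega=2\lceil L^3\rceil$.

Put $\beta=L^{-4b-2}$ and $F^\circ=F-\int Fg$. For $x\in\mathbb R^{2D}$, let
$$u[x]=1+\Big(\beta\phi_0+\sum_{i=1}^{2D}x_i(\psi_i+\beta\phi_i)\Big)^{\circ}.$$
The dynamics ignore the action:
$$u_0=u[0],\qquad f(\cdot,s,a)=u\big[(\lambda\psi_{i-2w_o}(s))_{i=1}^{2D}\big].$$
Since $u[\cdot]$ is affine, $u_t=u[x^{(t)}]$, where
$$x^{(0)}=0,\qquad x_i^{(t+1)}=\lambda\,\mu_t(\psi_{i-2w_o}).\tag{4}$$

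### B. A Reward That Queries the Register

Put $R_i=(8\lambda)^{\mathrm{age}(i)}$ if $w_o\le2$, and $R_i=1$ otherwise. Set
$$q=\lceil\sqrt{\log L}\rceil,\quad\omega=(Dq)^{-1/2},\quad\tau=\frac{\epsilon^{2/q}}{2D},\quad t_i=\frac{2\pi i}{4D+1}.$$
For $1\le i\le2D$, define a window and a threshold by
$$Q_i(y)=\Big(\frac1{4D+1}\sum_{|k|\le2D}e^{\mathrm ik(\omega y-t_i)}\Big)^q,\qquad\Theta_i(y)=R_i\frac{\sin(\omega y-t_i)}{\sin\tau}.$$
Let $Q_0=-\sum_{i\ge1}Q_i\Theta_i$. Obtain $\tilde Q_i(s)$ from $Q_i$ by replacing each $e^{\mathrm i\xi y}$ with $e^{\sigma^2\xi^2/(2\rho^2)}e^{\mathrm i\xi s_1/\rho}$. By (1), $\nu_o(\tilde Q_i)=Q_i(y)$, where $y$ is the first coordinate of $o$.

Give each action a sign $\operatorname{sgn}(a)=\pm1$, using both signs. With $\beta'=\exp(-L/(\log L)^{1/4})$, define
$$\varrho=\beta'\sum_{i=0}^{2D}\phi_i\tilde Q_i,\qquad f_R(r,s,a)=1+\operatorname{sgn}(a)\varrho(s)\sin r+\beta\sum_{i=0}^{2D}\phi_i(s)\chi_{2i+2}(r).$$
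Each $\chi_{2i+2}$ is even, so the mean reward is $e^{-1/2}\operatorname{sgn}(a)\varrho(s)$.

Let $h(o)\in\mathbb R^{2w_o}$ list the pairs $(\sin\rho y,\sin2\rho y)$ over the coordinates $y$ of $o$. The ideal content of the register at time $J$ is
$$v=\big(\lambda^kh(o_{J-k})\big)_{k=1}^J\in\mathbb R^{2D}.$$

**Lemma 1** (Register). For small $\epsilon$ and suitable signs, the following hold. Here $x=x^{(J)}$, and primes refer to a second history.

(a) The model belongs to $\mathfrak M$.

(b) $|(x-x')-(v-v')|\le|v-v'|/L$.

(c) $|x-x'|\le L^Cd(\mu_J,\mu_J')+e^{-L^2}$.

(d) $|x_i^{(t)}|\le R_i$ for all $t$ and $i$.

*Proof:* See Appendix A.

The next lemma shows that the current observation acts as a random threshold query to one cell. Put $G(x,o)=\nu_o(\varrho\,u[x])$.

**Lemma 2** (Query). If $|x_k|,|x_k'|\le R_k$ for all $k$, then for every $i$,
$$\int\big(|G(x,o)|+|G(x',o)|-|G(x,o)+G(x',o)|\big)g(o)\,do\ge\frac{(x_i-x_i')^2}{KR_i}-K\epsilon^2 .$$

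*Proof:* See Appendix B.

## IV. Theoretical Guarantee and Its Limits

The analysis has four steps. The first describes the beliefs of an arbitrary model. The other three compare this description with the register.

*Step 1: Structure of the beliefs:*

**Lemma 3.** Under Assumption 1, $d(\mu,\mu')\le C\|\mu-\mu'\|_1$.

*Proof:* See Appendix C.

Let $\mathbb H$ be the Hilbert space with $\|x\|^2=\int x(s)^2(1+|s|)^{w_s+1}ds$. By Cauchy–Schwarz, $\|x\|_1\le C\|x\|$.

**Lemma 4** (Charts). Fix $\eta\in(0,1/2)$ and an integer $M\ge1$, and put $\Lambda=\epsilon^{1/M}$. There is a multiple $n$ of $M$ with
$$n=\Big(\frac{2\kappa}{(1-\eta)^2}+o(1)\Big)\frac L{\log L}$$
for which the following holds. Each model in $\mathfrak M$ admits at most $\exp((1+o(1))nL/M)$ polynomial maps $\Psi:[0,1]^n\to\mathbb H$ of degree at most $M^2$, called charts. Every $\mu\in\mathcal X_\epsilon$ is within $K\epsilon$ of a point $\Psi_\mu$ in the image of a chart. With $k(i)=\lceil iM/n\rceil$,
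$$\|\partial_i\Psi\|\le K\Lambda^{k(i)},\qquad\|\partial_i\partial_{i'}\Psi\|\le K\Lambda^{\max(k(i),k(i'))}.\tag{5}$$

*Proof:* See Appendix D.

*Step 2: Number of causal states:*

**Theorem 1.** Under Assumption 1,
$$\log N^*(\epsilon)=(\kappa+o(1))\frac{L^2}{\log L}.$$

*Proof:* See Appendix E.

To match the statistical terms of [1, Theorem 4], the radius must be polynomially small in the sample size. In the worst case, this takes more cells than any polynomial in the sample size.

*Step 3: Latent dimension:*

**Theorem 2.** Under Assumption 1,
$$m^*(\epsilon)=(4\kappa+o(1))\frac L{\log L},$$
and the upper bound is attained by a linear map of the belief. An encoder that is only required to be continuous in the observation history still needs at least $(2\kappa-o(1))L/\log L$ coordinates in the worst case.

*Proof:* See Appendix F.

The optimal dimension is twice that of the charts. Thus the factor two familiar from general embedding theorems is necessary for causal states.

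*Step 4: Control without bisimulation:*

**Theorem 3.** Under Assumption 1,
$$\Big(\frac\kappa4-o(1)\Big)\frac{L^2}{\log L}\le\log Z^*(\epsilon)\le\Big(\frac\kappa2+o(1)\Big)\frac{L^2}{\log L}.$$
The upper bound uses a deterministic, time-invariant controller. If $w_o\le2$, the lower bound holds with $\kappa/2$, so that $Z^*(\epsilon)=N^*(\epsilon)^{1/2+o(1)}$.

*Proof:* See Appendix G.

For a scalar state with Lipschitz densities, the leading constants in Theorems 1–3 are $1/3$, $4/3$ and $1/6$.

## V. Conclusion

For finite-action P²OMDPs satisfying the smoothness assumption of CaDiff, we found the exact leading cost of a small aggregation radius, both in cells and in latent dimensions. Dropping bisimulation saves a square root, and no more when $w_o\le2$.

These results concern representation size. The upper bounds use knowledge of the model, and the hard instance depends on $\epsilon$. The controller constant for $w_o\ge3$ remains open.

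## Appendix

### A. Proof of Lemma 1

*(a)* The three densities integrate to one by construction. It suffices to show that $u_0-1$, $f-1$ and $f_R-1$ have Hölder norm $o(1)$. Centering at most doubles a norm.

Consider $\Sigma=\sum_{i=1}^{2D}\psi_i(s')\psi_{i-2w_o}(s)$. After each unobserved coordinate $y$ is replaced by $\pi\Phi(y)$, this is a trigonometric polynomial of degree at most $2\Xi$ in each of $2w_s$ variables.

Choose the signs independently and uniformly, with $\varsigma_i=1$ for $i\le0$. The products $\varsigma_i\varsigma_{i-2w_o}$ are then independent and uniform. The polynomial is $L^C$-Lipschitz. Hoeffding's inequality and a union bound over a grid of $L^C$ points therefore give signs with
$$\sup|\Sigma|\le C\sqrt{D\log L}\le C\sqrt L .$$

By Bernstein's inequality, each differentiation of the polynomial costs a factor of at most $2\Xi$. Since $\Phi$ has bounded derivatives, interpolation gives Hölder norm at most $C\Xi^b\sqrt L\le CL^{(1+\eta)\alpha}$. Hence $\lambda\Sigma$ has norm $o(1)$.

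The terms multiplied by $\beta$ number $O(L)$, and each has norm $O(L^{4b})$. They contribute $o(1)$.

Finally, $Q_i$ has frequencies at most $3\sqrt{Dq}$, and the absolute values of its coefficients sum to at most $2D/\sin\tau$. So $\tilde Q_i$ has frequencies at most $L$ and coefficient sum $\exp(O(L/\sqrt{\log L}))$. The factor $\beta'$ makes the norm of $\varrho$ tend to zero.

*(b)* By (4), $|x^{(t)}|_\infty\le C\lambda\le1$. For $|x|_\infty\le1$, expand $\nu_o(u[x])$ and $\nu_o(\psi_ku[x])$ using (1). Terms with orthogonal unobserved factors vanish. The main term of $\nu_o(u[x])$ is $1$. The main term of $\nu_o(\psi_ku[x])$ is $x_k$ if $k\ge1$, and the corresponding coordinate of $h(o)$ if $k\le0$.

Every other term has frequency at least $\log L$, or contains the Gaussian mean of some $\psi_i$ ($i\ge1$) or $\phi_i$. These terms and their first derivatives in $(x,o)$ are smaller than every power of $1/L$. Consequently,
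$$x^{(t+1)}=\lambda\big[Sx^{(t)}+\iota h(o_t)+\mathcal E(x^{(t)},o_t)\big].$$
Here $S$ shifts by $2w_o$ cells, $\iota$ inserts into the first $2w_o$ cells, and the first partial derivatives of $\mathcal E$ are $O(L^{-10})$.

The error $\mathcal E$ depends on $o$ only through $h(o)$. Indeed, it has period $2\pi/\rho$ in the $l$th coordinate of $o$, and it takes the same value at $0$ and $\pi/\rho$. To see the latter, note that $u[x]$ and all $\psi_k$ have period $\pi$ in $s_l$, except for the input $\sin s_l$. For that input, $\nu_o(u[x]\sin s_l)=0$ at both values, because $u[x]$ is even about $s_l=0$ and about $s_l=\pi$.

The figure eight $\mathcal Y=\{(\sin y,\sin2y)\}$ is a regular closed curve. Its only self-intersection, at $y=0,\pi$, is transversal. So path distance on $\mathcal Y$ is at most $C$ times Euclidean distance, and
$$|\mathcal E(x,o)-\mathcal E(x',o')|\le L^{-4}\big(|x-x'|+|h(o)-h(o')|\big).$$

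Put $\Delta_t=\lambda^{J-t}(x^{(t)}-x'^{(t)})$ and $\delta_t=\lambda^{J-t}(h(o_t)-h(o_t'))$. Then $\Delta_0=0$ and
$$|\Delta_{t+1}-S\Delta_t-\iota\delta_t|\le L^{-4}(|\Delta_t|+|\delta_t|).$$
Induction gives $|\Delta_t|\le2\sum_{k<J}|\delta_k|\le2\sqrt J\,|v-v'|$. Since $\sum_{t<J}S^{J-1-t}\iota\delta_t=v-v'$, summing the errors gives
$$|\Delta_J-(v-v')|\le3J^{3/2}L^{-4}|v-v'| .$$

*(c)* Orthogonality gives $\mathbb E[\chi_{2i+2}(r)\mid\mu,a]=\beta\mu(\phi_i)$. The function $\chi_{2i+2}$ is $CD$-Lipschitz and $d\ge d_1$. Hence
$$|\mu(\phi_i)-\mu'(\phi_i)|\le L^Cd(\mu,\mu').$$
Use the convention $x_0=1$. Every term of $\phi_iu[x]$ other than $\beta x_i$ has frequency at least $L^3$ in $s_1$. Thus
$$\mu_J(\phi_i)=\frac{\beta x_i+O(e^{-L^3})}{\nu_{o_J}(u[x])}.$$
It follows that $\mu_J(\phi_0)\ge\beta/C$ and $x_i=\mu_J(\phi_i)/\mu_J(\phi_0)+O(e^{-L^3}/\beta)$. This proves (c).

*(d)* Only $w_o\le2$ needs proof. Use induction on $t$. Cells of age one are bounded by $e^2\lambda\le8\lambda$. For $k\ge1$, the terms of $\nu_o(\psi_ku[x])$ are bounded as follows.

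- The diagonal term is at most $(1+o(1))R_k$.
- Cells of other runs contribute zero through their $\psi_i$.
- By (1) and (3), a cell $i\ne k$ of the same run contributes at most $CR_i\exp(-\sigma^2|i-k|(\log L)^2/2)$. Since $R_i\le\lambda^{-|i-k|}R_k$, these terms sum to $o(R_k)$.
- The readout functions contribute $O(e^{-L^3})$.
- The constant term contributes zero if $w_s>w_o$. Otherwise $w_s\le2$, so $\Xi^2\ge L^{1+\eta}$, and it contributes $O(\exp(-\sigma^2L^{1+\eta}/2))$.

The last two contributions are $o(R_k)$ because $R_k\ge\lambda^J\ge\epsilon$. As $\nu_o(u[x])\ge1/2$, (4) gives $|x^{(t+1)}_{k+2w_o}|\le8\lambda R_k$. ∎

### B. Proof of Lemma 2

Let $y$ be the first coordinate of $o$. Discarding frequencies of size at least $L^3$, as in Appendix A(c), gives
$$G(x,o)=\beta\beta'\sum_{k=1}^{2D}Q_k(y)\big(x_k-\Theta_k(y)\big)+O(e^{-L^2}).$$

Let $I_i=\{y:|\omega y-t_i|\le\tau\}$. The Dirichlet kernel defining $Q_k$ is $2D$-Lipschitz in $\omega y$. At $\omega y=t_i$ it equals $1$ if $k=i$ and $0$ otherwise. On $I_i$ we therefore have $Q_i\ge(1-\epsilon^{2/q})^q\ge1/2$ and $|Q_k|\le\epsilon^2$ for $k\ne i$. Since $|\Theta_k|\le K$,
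$$G(x,o)=\beta\beta'Q_i(y)\big(x_i-\Theta_i(y)\big)+O(K\epsilon^2),\qquad y\in I_i .$$

On $I_i$, the threshold $\Theta_i$ increases from $-R_i$ to $R_i$ with slope at most $KR_i$. Also $|y|\le4\sqrt{Dq}$ there, so $g(y)\ge1/K$. The integrand of the lemma is nonnegative, so we may restrict it to $y\in I_i$. Substitute $\Theta=\Theta_i(y)$ and use $\beta\beta'\ge1/K$ together with
$$\int_{-R_i}^{R_i}\big(|x_i-\Theta|+|x_i'-\Theta|-|x_i+x_i'-2\Theta|\big)d\Theta=\tfrac12(x_i-x_i')^2 .\qquad∎$$

### C. Proof of Lemma 3

We use the Hilbert projective metric, a standard tool in filter stability:
$$\mathsf h(\mu,\mu')=\log\sup(\mu/\mu')+\log\sup(\mu'/\mu).$$
For probability densities, $\mu\ge e^{-\mathsf h}\mu'$, so $\|\mu-\mu'\|_1\le2\mathsf h$.

The positive operator $U_a$ does not increase $\mathsf h$, and multiplication by $\nu_o$ preserves it. Also $|U_a\mu-U_a\mu'|\le B\|\mu-\mu'\|_1$ and $U_a\mu\ge c$. After the same action and observation, therefore,
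$$\mathsf h(\mu_+,\mu_+')\le\min\{\mathsf h(\mu,\mu'),\,(2B/c)\|\mu-\mu'\|_1\}.\tag{6}$$

The reward laws are within $B\|\mu-\mu'\|_1$ in $W_1$, so the $d_k$ are uniformly bounded. A maximal coupling of the next observations gives
$$d_{k+1}(\mu,\mu')\le C\|\mu-\mu'\|_1+C_s\sup_{o,a}d_k(\mu_+,\mu_+').$$
The first bound in (6) and induction give $d_k\le2C\mathsf h/(1-C_s)$. Inserting this and the second bound in (6) into the last display proves the lemma. ∎

### D. Proof of Lemma 4

Extend each history to negative times by zero observations and a dummy action $*$ with $f(s',s,*)=u_0(s')$. Put
$$\alpha'=(1-\eta)\alpha,\quad j=\lceil L^{1-\eta}\rceil,\quad\ell=1+\Big\lceil\frac L{M\alpha'\log j}\Big\rceil,\quad n=w_oM\ell .$$

*One step.* Let $A$ be the operator on $L^2$ with kernel $\sqrt{\nu_o(s')}\,f(s',s,a)\sqrt{\nu_{o'}(s)}$. Its singular values satisfy
$$\mathsf s_k(A)\le Ck^{-\alpha'}\tag{7}$$
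uniformly in $o,o',a$, by the classical argument for smooth kernels.

Specifically, restrict $s'$ to a cube of side $C\sqrt{\log k}$ about the mean of $\nu_o$. Divide it into about $k/C$ equal subcubes, and replace $f$ on each by its Taylor polynomial in $s'$. The result has rank at most $k$ and Hilbert–Schmidt error at most $C(\log k)^{b/2}k^{-b/w_s}$. The square of this error bounds $\sum_{i>k}\mathsf s_i^2\ge k\,\mathsf s_{2k}^2$, which gives (7).

*One block.* Let $T(O)=T_{o_1,a_1}\cdots T_{o_\ell,a_\ell}$, where $O=(o_1,\dots,o_\ell)$ and $|O|_\infty\le2L$. It factors as
$$T(O)=\sqrt{\nu_{o_1}}\;A_1\cdots A_{\ell-1}\;\sqrt{\nu_{o_\ell}}\,U_{a_\ell},$$
with each $A_i$ as above. The outer factors have norms at most $L^C$ from $L^2$ to $\mathbb H$, and at most $C$ from $\mathbb H$ to $L^2$.

Horn's inequality [15] states that $\prod_{k\le j}\mathsf s_k(AA')\le\prod_{k\le j}\mathsf s_k(A)\mathsf s_k(A')$ for compact operators. With (7) and $j!\ge(j/e)^j$, it gives
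$$\mathsf s_j(A_1\cdots A_{\ell-1})\le(Cj^{-\alpha'})^{\ell-1}\le K\Lambda .$$
So $T(O)$ is within $K\Lambda$, in operator norm on $\mathbb H$, of an operator of rank less than $j$.

Moreover, the partial derivatives of $T(O)$ of orders $0,\dots,M+1$ have norm at most $K$. This holds because $U_a:L^1\to L^\infty$ has norm at most $B$, while the $o$-derivatives of $\nu_o$ of these orders have norm at most $C$ in $L^1$ and at most $L^C$ in $\mathbb H$.

*The charts.* Split the last $M\ell$ steps leading to $\mu_t\in\mathcal X_\epsilon$ into blocks $O_1,\dots,O_M$, most recent first. Then
$$\mu_t=X_1,\qquad X_k=T(O_k)X_{k+1}.$$
Here $X_{M+1}$ is $\mu_{t-M\ell}$ divided by a normalizer of size at least $c^{M\ell}$. Hence $\|X_k\|\le K$.

Write $O_k=\bar O_k+\Lambda\theta_k$, with $\bar O_k$ on the grid of mesh $\Lambda$ and $\theta_k\in[0,1]^{w_o\ell}$. Let $F_k$ be the low-rank approximant of $T(\bar O_k)$. Let $E_k(\theta_k)$ be the degree-$M$ Taylor polynomial at zero of
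$$\theta_k\mapsto T(\bar O_k+\Lambda\theta_k)-F_k .$$
The Taylor error is at most $K\epsilon$. The operator $E_k$ and its first and second partial derivatives have norm at most $K\Lambda$.

Round $F_kX_{k+1}$ to a point $Y_k$ of a fixed $\epsilon$-net of the ball of radius $K$ in the range of $F_k$. Then $X_k=Y_k+E_kX_{k+1}+O(K\epsilon)$. Since $\Lambda^M=\epsilon$, iteration gives
$$\mu_t=\Psi(\theta)+O(K\epsilon),\qquad\Psi(\theta)=\sum_{k=1}^ME_1(\theta_1)\cdots E_{k-1}(\theta_{k-1})Y_k .$$
A term that depends on block $k$ contains at least $k$ factors $E$. This proves (5).

A chart is determined by the actions, the grid points and the $Y_k$. The number of charts is therefore at most
$$(|\mathcal A|+1)^{M\ell}(3L/\Lambda)^n(K/\epsilon)^{jM}=\exp\big((1+o(1))nL/M\big).\qquad∎$$

### E. Proof of Theorem 1

*Upper bound.* The average of $k(i)/M$ over $i$ is at least $1/2$, so
$$\prod_{i\le n}\big(\Lambda^{k(i)}/\epsilon\big)\le\epsilon^{-n/2}.\tag{8}$$
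In each chart, put coordinate $i$ on a grid of mesh $\epsilon/\Lambda^{k(i)}$. By (5) and (8), this gives a $K\epsilon$-net of $\mathcal X_\epsilon$ in $\mathbb H$ of logarithmic size at most $(\frac12+\frac1M+o(1))nL$.

Apply this with $\epsilon^{1+\eta}$ in place of $\epsilon$ to absorb $K$, and use Lemma 3. Then let $M\to\infty$ and $\eta\to0$.

*Lower bound.* Take the instance of Section III with $\upsilon=1$. As the observations vary, the $D$ odd coordinates of $v$ fill the box $\prod_{k\le J}[-\lambda^k,\lambda^k]^{w_o}$. By Lemma 1(b) and (c), a set of $d$-diameter $2\epsilon$ accounts for a set of vectors $v$ of diameter at most $L^C\epsilon$. Comparing volumes gives
$$N(\epsilon)\ge\frac{\lambda^{D(J+1)/2}}{(L^C\epsilon)^D}=\exp\big((\tfrac12-o(1))DL\big).$$
Use (2) and let $\eta\to0$. ∎

### F. Proof of Theorem 2

*Upper bound.* Take the charts of Lemma 4, and put
$$\delta=1/\lceil\epsilon^{-\eta}\rceil,\qquad m=\big\lceil2n\big(1+2/(\eta M)\big)\big\rceil .$$
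Let $P$ be the orthogonal projection onto the finite-dimensional span of all chart coefficients. Let $\Gamma$ be a standard Gaussian matrix from that span to $\mathbb R^m$. We show that $\zeta=\Gamma P$ works with positive probability.

First consider the residuals $P\mu-\Psi_\mu$, $\mu\in\mathcal X_\epsilon$. They have norm at most $K\epsilon$. For $r\le K\epsilon$, their logarithmic $r$-covering number is at most $C\log^2(1/r)$. This follows from Appendix E applied to $\mathcal X_{r^2}\supset\mathcal X_\epsilon$, and from the Lipschitz bound on the charts.

Dudley's inequality [16] bounds the expected supremum of a centered Gaussian process by a constant times the integral of the square root of its logarithmic covering number. Applied to each row of $\Gamma$, it shows that with probability at least $0.9$,
$$\sup_{\mu\in\mathcal X_\epsilon}|\Gamma(P\mu-\Psi_\mu)|\le K\epsilon.\tag{9}$$

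Next fix two charts and put $p(\theta,\theta')=\Psi(\theta)-\Psi'(\theta')$. Since the degree is bounded, $p$ takes values in a subspace of dimension at most $L^C$. There are at most $e^{L^2}$ pairs of charts. By Gaussian tails, with probability $1-o(1)$ the matrix $\Gamma$ has norm at most $K_1=L^C$ on all these subspaces.

Write $p$ in orthonormal coordinates. The signs of the polynomials $p_i-k\delta p_{i'}$, for integers $|k|\le1/\delta$, determine $p/|p|_\infty$ to within $\delta$ in each coordinate. Warren's bound [17] states that $Q\ge n'$ polynomials of degree at most $e$ in $n'$ variables have at most $(CeQ/n')^{n'}$ sign patterns, zeros included. Hence the unit vectors $p/\|p\|$ have a $K_2\delta$-net of size at most $(K/\delta)^{2n}$, where $K_2=L^C$.

For a unit vector $z$, we have $\mathbb P(|\Gamma z|\le t)\le t^m$. Take $t=(1+K_1K_2)\delta$. The union bound over all pairs and net points has logarithm at most
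$$2nL/M-(m-2n)\eta L+o(nL)\longrightarrow-\infty .$$
So, with probability $1-o(1)$, $|\Gamma p|\ge\delta\|p\|$ for all differences $p$ of chart points.

Together with (9), this shows that $\zeta(\mu)=\zeta(\mu')$ implies $\|\mu-\mu'\|\le K\epsilon^{1-\eta}$. Replace $\epsilon$ by $\epsilon^{1/(1-2\eta)}$ and use Lemma 3. Let $M\to\infty$, and then $\eta\to0$.

*Lower bound.* Take the instance with $\upsilon<1$. Choose three short arcs of $\mathcal Y$ that leave its crossing point. Cut the unit disc into three sectors of angle $2\pi/3$. Send a point $z$ of the $k$th sector to the point $y(z)$ of the $k$th arc whose arc length is a small constant times the distance from $z$ to the three boundary rays.

The map $y$ is continuous. Nonzero points $z$ and $-z$ never share a sector, and one of them is at distance at least $|z|/2$ from the rays. Therefore $|y(z)-y(-z)|\ge|z|/C$.

For $z=(z_1,\dots,z_D)$ on the unit sphere of $(\mathbb R^2)^D$, choose $o_0,\dots,o_{J-1}$ whose $D$ coordinates correspond to the points $y(z_i)$ of $\mathcal Y$. Set $o_J=0$. By Lemma 1(b), $x^{(J)}$ is a Lipschitz function of $v$. Hence the belief $\mu(z)$ is well defined and continuous in $z$.

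The Borsuk–Ulam theorem states that a continuous map $S^k\to\mathbb R^k$ identifies two antipodal points. If $m<2D$, it gives $z$ with $\zeta(\mu(z))=\zeta(\mu(-z))$. But $|v(z)-v(-z)|\ge\lambda^J/C$, so Lemma 1 gives
$$d(\mu(z),\mu(-z))\ge\epsilon^{\upsilon+o(1)}>2\epsilon .$$
Thus $m(\epsilon)\ge2D$.

For an encoder continuous in the history, apply the same theorem to the unit sphere of $(o_0,\dots,o_{J-1})\in\mathbb R^D$, with fixed actions and $o_J=0$. Antipodal histories again have $|v-v'|\ge\lambda^J/C$, so at least $D$ coordinates are needed.

In both cases, use (2) and let $\upsilon\to1$ and $\eta\to0$. ∎

### G. Proof of Theorem 3

*Selecting linear functionals.* Let $\mathcal P$ be any nonempty set of measurable functions bounded by $B/(1-\gamma)$. Put $V(X)=\sup_{\varphi\in\mathcal P}\int\varphi X$. We claim that some subset of $\mathcal P$ of logarithmic size at most $(\frac14+\frac1M+o(1))nL$ attains $V$ to within $K\epsilon$ on $\mathcal X_\epsilon$. By Lemma 4, it suffices to treat each chart.

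Rescale the chart by $\vartheta_i=\Lambda^{k(i)/2}\theta_i$, and write $F_\varphi(\vartheta)=\int\varphi\Psi$. By (5), $|\partial_iF_\varphi|\le K\Lambda^{k(i)/2}$, and the Hessian of $F_\varphi$ has norm at most some $A_0\le K$.

For each $\vartheta$, choose $\varphi_\vartheta\in\mathcal P$ within $\epsilon$ of the supremum, and define
$$p(\vartheta)=\nabla F_\varphi(\vartheta)\big|_{\varphi=\varphi_\vartheta},\qquad z(\vartheta)=p(\vartheta)+(A_0+1)\vartheta .$$
Take two points $\vartheta,\vartheta'$ with chosen functions $\varphi,\varphi'$, and put $\Delta=\vartheta-\vartheta'$. Near optimality at both points, Taylor's theorem and $X\cdot Y\le|X+Y|^2/4$ give
$$\begin{aligned}V(\Psi(\vartheta))-F_{\varphi'}(\vartheta)&\le2\epsilon+[F_\varphi(\vartheta)-F_\varphi(\vartheta')]-[F_{\varphi'}(\vartheta)-F_{\varphi'}(\vartheta')]\\&\le2\epsilon+\big(p(\vartheta)-p(\vartheta')+A_0\Delta\big)\cdot\Delta\\&\le2\epsilon+|z(\vartheta)-z(\vartheta')|^2/4 .\end{aligned}$$

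We have $|z_i|\le K\Lambda^{k(i)/2}$. By (8), the range of $z$ meets at most $K^n\epsilon^{-n/4}$ grid cubes of side $\sqrt\epsilon$. Keeping one function per cube proves the claim.

*Upper bound.* Let $t_*=\lceil L/(1-\gamma)\rceil$ and $\mathcal P_{t_*}=\{0\}$. Given a finite set $\mathcal P_{t+1}$, consider all functions
$$\varphi(s)=\mathbb E\big[r_{t+1}+\gamma\,\varphi'_{o_{t+1}}(s_{t+1})\mid s_t=s,\ a_t=a\big],$$
where $a\in\mathcal A$ and $o\mapsto\varphi'_o\in\mathcal P_{t+1}$ is measurable. They are bounded by $B/(1-\gamma)$. Let $\mathcal P_t$ be the subset given by the claim, and put $V_t(\mu)=\max_{\varphi\in\mathcal P_t}\mu(\varphi)$.

One admissible choice of $\varphi'_o$ is the maximizer at the updated belief. So under any policy, whenever $\mu_t\in\mathcal X_\epsilon$,
$$V_t(\mu_t)\ge\mathbb E[r_{t+1}+\gamma V_{t+1}(\mu_{t+1})\mid\text{history}]-K\epsilon .$$
The probability of leaving $\mathcal X_\epsilon$ before $t_*$ is $O(Le^{-L^2/2})$, and $\gamma^{t_*}\le\epsilon$. Summing over $t$ shows that $\mathbb EV_0(\mu_0)$ is at least the optimal return minus $K\epsilon$.

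Use the pairs $(t,\varphi)$ with $\varphi\in\mathcal P_t$ as nodes, together with a start node. On reading $o_0$, the controller moves to the maximizer in $\mathcal P_0$. Afterwards it moves from $\varphi$ to $\varphi'_o$. It always plays the action of the node it enters, and it stays at the node of time $t_*$ with an arbitrary action.

The return of this controller before $t_*$ is exactly $\mathbb EV_0(\mu_0)$, so it is $K\epsilon$-optimal. Absorb $K$ as in Appendix E, and let $M\to\infty$ and $\eta\to0$.

*Lower bound.* In the instance of Section III, actions do not affect the dynamics. It is therefore optimal to play the sign of $G(x^{(t)},o_t)$ at every step.

Consider an $\epsilon$-optimal controller with $Z$ nodes. Let $z_J$ be its node before it reads $o_J$. Let $\bar a_z(o)\in[-1,1]$ be the mean sign it plays at time $J$ from node $z$, and put
$$\operatorname{Reg}_z(x)=\int\big(|G(x,o)|-\bar a_z(o)G(x,o)\big)g(o)\,do\ge0 .$$
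The expected loss at time $J$ is $e^{-1/2}\mathbb E\operatorname{Reg}_{z_J}(x^{(J)})$, and the expected losses at other times are nonnegative. Hence
$$\mathbb E\operatorname{Reg}_{z_J}(x^{(J)})\le e^{1/2}\gamma^{-J}\epsilon\le K\epsilon.\tag{10}$$

The sum $\operatorname{Reg}_z(x)+\operatorname{Reg}_z(x')$ is at least the integral in Lemma 2. By that lemma and Lemma 1(d), the reachable $x$ with $\operatorname{Reg}_z(x)\le K\epsilon$ lie in a single box with sides $K\sqrt{\epsilon R_i}$.

Let $\mathcal G$ be the event that $|o_t|_\infty\le1$ for all $t<J$. The joint density of these observations is between $c^J$ and $B^J$ times the Gaussian density, so $\mathbb P(\mathcal G)\ge1/K$.

Let $\tilde x$ and $\tilde v$ denote the odd coordinates of $x^{(J)}$ and $v$. On $\mathcal G$, the density of $\tilde v$ is at most $C^D\lambda^{-D(J+1)/2}$. Also $|v-v'|\le C|\tilde v-\tilde v'|$ on $\mathcal G$, so Lemma 1(b) gives $|\tilde x-\tilde x'|\ge|\tilde v-\tilde v'|/2$. For every box $U$, it follows that
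$$\mathbb P(\mathcal G,\ \tilde x\in U)\le C^D\lambda^{-D(J+1)/2}\operatorname{vol}(U).$$

By (10) and Markov's inequality, with probability at least $\mathbb P(\mathcal G)/2$ the event $\mathcal G$ holds and the regret is at most $K\epsilon$. Summing over the nodes gives
$$\frac1K\le Z\,K^D\lambda^{-D(J+1)/2}\prod_{i\text{ odd}}\sqrt{\epsilon R_i}.$$

If $w_o\le2$, then $\prod_{i\text{ odd}}R_i=(8\lambda)^{D(J+1)/2}$, and we take $\upsilon=1$. If $w_o\ge3$, then $R_i=1$, and we take $\upsilon=1/2$. In both cases, $\log Z\ge(\frac14-o(1))DL$. By (2), letting $\eta\to0$ gives the constants $\kappa/2$ and $\kappa/4$, respectively. ∎
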